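# Causal Effect Identification under Finite Confounding with Limited Graph Knowledge: A Complete Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-door adjustment, with or without a known graph, needs mediators that the hidden confounder does not reach. Proxy methods avoid this requirement by limiting the confounder, for example to finitely many states, but for general graphs they supply only sufficient conditions. We give a necessary and sufficient graphical condition for generic identification under finite confounding, when the observed state spaces are large enough. It covers every directed acyclic graph, all sets of treatments and outcomes, and any number of confounders with disjoint sets of children. It can be checked in polynomial time. When it fails, the effect is unidentifiable at almost every parameter, on every state space. We then remove the graph. For a confounder that affects all observed variables, we determine exactly which side information identifies an effect. In particular, knowing the children of the treatment is as good as knowing the whole graph.

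## 1 Introduction

Unobserved confounding is the main obstacle to computing an interventional distribution $P(y\mid do(t))$ from observational data. If the causal graph is known and the hidden variables are unrestricted, the identifiable effects are completely characterized (Tian and Pearl, 2002; Shpitser and Pearl, 2006). The best-known example with a confounded treatment and outcome is the front-door graph.

The graph is seldom known. Shah, Shanmugam and Kocaoglu (2023) showed that a front-door formula can be justified by conditional independence tests together with knowledge of the children of the treatment. They asked whether less side information would do. Their tests can succeed only if the confounder misses those children. If it affects every measured variable, as a batch, a site or a latent subpopulation may, then typically no conditional independence holds at all.

Such confounders often have few states, and this leaves a different trace in the data: certain probability matrices have low rank. Proxy methods use this trace (Kuroki and Pearl, 2014; Miao et al., 2018). To our knowledge they have no counterpart of the completeness theorem for unrestricted hidden variables, even when the graph is given. This leads to the question: *Exactly which causal effects can be identified when the confounders have finitely many states, and how much of the graph must be known?*

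**Contributions.** Theorem 1 answers the first part for confounders with disjoint sets of children and sufficiently large observed state spaces. We order the confounded mechanisms by inclusion of the variables they involve, and the width of this order governs identification. Roughly, three incomparable mechanisms determine the hidden variable up to its labels. Two determine it up to a linear change of coordinates, which some effects survive and others do not.

Theorem 2 answers the second part for a confounder of all variables and arbitrary side information. An identifiable effect needs exactly the side information that it would need if there were no confounder.

### 1.1 Related Work

**Effect identification with unrestricted confounders:** Jaber et al. (2019) solve the problem for Markov equivalence classes. Bhattacharya and Nabi (2022) and Shah et al. (2023) give testable conditions for front-door formulas, and Wu and Robeva (2026) weaken the front-door criterion for a known graph. No method for unrestricted hidden variables can handle a treatment confounded with the first mediator on a causal path.

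**Effect identification via proxies:** Kuroki and Pearl (2014) and Miao et al. (2018) treat particular graphs. Lee and Bareinboim (2021) and Shpitser et al. (2023) give sound algorithms for general graphs. Some of these results allow continuous confounders, which we do not consider. Our contribution is a criterion that is also necessary.

**Identification of mixtures:** Allman et al. (2009) established generic identifiability for many latent class models using the theorem of Kruskal (1977). The work closest to Theorem 1 is Allman et al. (2015), which examines networks with one hidden parent of at most four observed variables, case by case. Gordon et al. (2023) identify mixtures on large graphs of bounded degree. Both papers handle binary observed variables, whereas we use large state spaces to treat all graphs. The rank tests in Theorem 2 are due to Anandkumar et al. (2012) and Mazaheri et al. (2023). Our alternating products extend the cross-ratio argument of Hu and Shum (2012).

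## 2 Preliminaries and Problem Formulation

**Notations.** Let $\mathcal G$ be a directed acyclic graph (DAG) on the observed variables $V$, with parent sets $\mathrm{pa}(v)$ and maximum in-degree $\Delta$. The variable $v$ takes values $x_v\in\{1,\dots,N_v\}$, where $N_v\ge2$.

**Causal model.** Independent hidden variables $u_1,\dots,u_m$ have sets of children $C_1,\dots,C_m\subseteq V$.

**Assumption 1.** Each hidden variable has a given number of states, at least $2$ and at most $k$.

**Assumption 2.** The sets $C_1,\dots,C_m$ are disjoint.

A parameter $\theta$ consists of strictly positive distributions $\pi_i(u_i)$ and conditional probability tables $f_v$. The table $f_v$ conditions on $x_{\mathrm{pa}(v)}$ and on the hidden parent of $v$, if there is one. The observational distribution is
$$P(x)=\sum_{u}\prod_i\pi_i(u_i)\prod_{v\in V}f_v .$$
For disjoint $T,Y\subseteq V$, the *effect* is the table $P(x_Y\mid do(x_T))$. It is obtained by deleting the factors $f_t$ with $t\in T$ and summing over the variables outside $T\cup Y$.

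### 2.1 Identification with unrestricted confounders

For $S\subseteq C_i$, put $Q_i[S]=\sum_{u_i}\pi_i(u_i)\prod_{v\in S}f_v$. The distribution $P$ determines every $Q_i[C_i]$ and the table of every variable without a hidden parent (Tian and Pearl, 2002). Call $S\subseteq C_i$ *closed* if no edge leads from $C_i\setminus S$ into $S$. In that case $Q_i[S]$ is a margin of $Q_i[C_i]$, so it too is determined.

Let $A$ consist of $Y$ and all vertices with a directed path to $Y$ that avoids $T$. Then
$$P(x_Y\mid do(x_T))=\sum_{x_{A\setminus Y}}\ \prod_{v\in A\setminus\bigcup_i C_i}f_v\ \prod_iQ_i[A\cap C_i].\tag{1}$$

**Definition 1.** An edge $t\to c$ is *critical* if $t\in T$, $c\in A$, and the two vertices share a hidden parent.

All parents of $A$ lie in $A\cup T$. Hence every edge from $C_i\setminus A$ into $A\cap C_i$ is critical. If there is no critical edge, (1) identifies the effect. With unrestricted hidden variables, one critical edge prevents identification (Shpitser and Pearl, 2006).

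### 2.2 Identification with finite confounders

**Definition 2.** A parameter is *generic* if its entries, with one entry omitted from each probability vector, are algebraically independent over $\mathbb Q$. The effect is *identifiable at* $\theta$ if every parameter of the same model with the same $P$ gives the same effect.

Almost every parameter is generic. A rational function over $\mathbb Q$ that vanishes at a generic parameter vanishes identically. So a generic parameter meets every full-rank condition on probability tables that the model can meet.

**Definition 3.** The state spaces are *ample* if, for every $z\in V$,
$$N_z\ \ge\ k\,4^{\Delta+1}\prod_{v}N_v,$$
where $v$ ranges over the children of $z$ that have a hidden parent.

Every DAG has ample state spaces: choose the sizes in reverse topological order. The condition plays the role of the usual requirement that a proxy or an instrument have enough levels.

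## 3 Complete Identification under Finite Confounding

We state the criterion for a known graph, then treat an unknown graph, and finally compare with existing methods.

### 3.1 A necessary and sufficient condition

Fix one hidden variable, with children $C$. We group $C$ into *cells*. A cell $j$ has a list of *members* $O_j$, a set of *inputs* $I_j$, and the *scope* $F_j=O_j\cup I_j$.

**Algorithm 1: Cells, layers and core.**

1. Create one cell for each $v\in C$, with member $v$ and inputs $\mathrm{pa}(v)$.
2. While $I_j=F_i$ for some cells $i,j$, replace them by one cell with inputs $I_i$ and members $O_i$ followed by $O_j$. Any order of merging is allowed.
3. Write $i\prec j$ if $F_i\subsetneq F_j$.
4. Join two cells if they are incomparable under $\prec$. The connected components are the *layers*.
5. Call a layer *wide* if it contains three pairwise incomparable cells. The *core* consists of the highest wide layer and all lower layers. It is empty if no layer is wide.

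Step 2 cancels parent sets against families, as in the standard imset of Studený (2005). The layers are totally ordered, because by transitivity a cell outside a layer lies either above all of it or below all of it.

A layer above the core is either a single cell, which we regard as one chain, or a union of two chains (Dilworth, 1950). The two chains are unique, being the two sides of a connected bipartite graph. We say that a vertex lies in a chain, a layer or the core if its cell does.

**Definition 4.** Let $J$ be a set of cells. A member $v$ of a cell $j\in J$ is a *pivot* of $J$ if $I_j\cup\{v\}\subseteq F_i$ for every $i\in J$. It is a *root pivot* if also $I_j=\emptyset$.

**Definition 5.** An edge $t\to c$ within $C$ is *resolved* if one of the following holds.

- **(R1)** $c$ lies in the core, and $t$ is neither a root pivot of the core nor a parent of one.
- **(R2)** $t$ and $c$ lie on different chains of one layer above the core, and $t$ is not a pivot of that layer.

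All of this is computable in polynomial time.

**Theorem 1 (A complete criterion).** *Suppose Assumptions 1 and 2 hold.*

*(a) If every critical edge is resolved and the state spaces are ample, the effect is identifiable at every generic parameter.*

*(b) If some critical edge is not resolved, then for all state spaces and every generic parameter there is another generic parameter with the same observational distribution and a different effect.*

The proof is in Appendices B and C. Both parameters in (b) are generic, so no full-rank assumption can restore identification. For sparse graphs, a uniform lower bound on the sizes suffices.

**Corollary 1 (Sparse graphs).** *Let one hidden variable be a parent of all of $V$. Suppose that $|V|\ge2\Delta+3$, that no vertex of $\mathcal G$ is adjacent to all others, and that every $N_v\ge k\,4^{\Delta+1}$. Then every effect is identifiable at every generic parameter.*

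### 3.2 Identification without the graph

Now let one hidden variable be a parent of all of $V$, with both the graph and the number of hidden states unknown. *Side information* is any set $\mathcal K$ of DAGs that contains the true graph $\mathcal G$. A *candidate* is a model with a graph in $\mathcal K$, between $2$ and $k$ hidden states, and a generic parameter. Here genericity takes the place of faithfulness.

We say that $\mathcal K$ *settles the unconfounded problem* if all DAGs in $\mathcal K$ that are Markov equivalent to $\mathcal G$ assign the same effect to each positive distribution that factorizes over $\mathcal G$. This condition involves no hidden variable. Perković (2020) studies it for side information about edge orientations.

**Theorem 2 (Identification with arbitrary side information).** *Let the true model be a candidate, with state spaces that are ample for $\mathcal G$. All candidates with its observational distribution have the same effect if and only if*

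1. *every critical edge of $\mathcal G$ is resolved, and*
2. *$\mathcal K$ settles the unconfounded problem.*

*If $T=\{t\}$ and the children of $t$ are known, the second condition always holds.*

The proof is in Appendix E. It recovers the Markov equivalence class of $\mathcal G$ from ranks of observable matrices. For this model, the theorem answers the question of Shah et al. (2023) about weaker side information. For example, none is needed if every edge at $t$ has the same orientation throughout the equivalence class.

### 3.3 Relation to front-door and proxy methods

The table applies Theorem 1 to the effect of $t$ on $y$. In each row there is one hidden variable, with children $C$.

| Observed edges | $C$ | Scopes | Identified | Reason |
|---|---|---|---|---|
| $t\to y$ | all | $ty$ | no | one cell |
| $t\to b\to y$ | $t,y$ | $t,\ by$ | yes | no critical edge |
| $t\to b\to y$ | all | $tb,\ by$ | no | $t,b$ on one chain |
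| $t\to b\to z\to y$ | all | $tb,\ bz,\ zy$ | yes | (R1) |
| $z\to t\to y$ | $t,y$ | $zt,\ ty$ | yes | (R2) |
| $z\to t\to y$ | all | $zt,\ ty$ | no | $t$ is a pivot |
| $z\to t\to y\leftarrow w$ | all | $zt,\ w,\ twy$ | yes | (R2) |
| $t\to z,\ t\to w,\ t\to y$ | all | $tz,\ tw,\ ty$ | no | $t$ is a root pivot |

The second, fifth and seventh rows are the front-door, instrumental and two-proxy graphs. In the fourth row no conditional independence holds at a generic parameter, so the tests of Shah et al. (2023) fail. Theorem 2 still identifies the effect from their side information.

## 4 Conclusion and Discussion

We characterized the effects that are generically identifiable under finite confounding. For a confounder of all variables, we also characterized the side information needed to identify them without the graph.

Three restrictions remain. Confounders with overlapping children are not covered, except by merging them and assuming genericity in the merged model. The ampleness bound is large and not optimized; for smaller state spaces, including binary treatments, Theorem 1 gives only a necessary condition. Finally, Theorem 2 does not treat a confounder with an unknown set of children. All results concern the population distribution, and we make no claim about rates of estimation.

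# Appendix

## A Preliminaries about cells and generic parameters

In Appendices A to D we fix one hidden variable $u$ with children $C$, and write $k$ for its number of states.

**Cells.** Merging preserves the following property: the parents of a member of a cell are the inputs of the cell and its preceding members. Thus every scope has at most $\Delta+1$ elements.

Arrange the cells by the positions of their first members in a topological order of $\mathcal G$. If $i\ne j$ and $O_i$ meets $F_j$, then $i$ is *earlier* than $j$ in this arrangement. So $F_i\subseteq F_j$ forces $F_i\cap O_j=\emptyset$. Since merging has stopped, the scopes are distinct and
$$i\prec j\quad\Longrightarrow\quad F_i\subsetneq I_j.\tag{2}$$
This has three consequences.

- The latest cell of any set of cells is maximal in that set.
- The vertices of all layers up to a given one form a closed set.
- Along a chain, the parents of a vertex include all preceding vertices and their parents.

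**Tables.** The product $a_j(x;u)=\prod_{v\in O_j}f_v$ is an arbitrary positive table for $x_{O_j}$ given $(x_{I_j},u)$. We call its probability vectors *rows*. The change of coordinates from the $f_v$ to the $a_j$ is rational in both directions, so it preserves genericity.

For a set $J$ of cells, let $F(J)$ be the union of their scopes, and put
$$a_J(x;u)=\prod_{j\in J}a_j(x;u),\qquad w_J(x;u)=\pi(u)\,a_J(x;u),\qquad Q[J]=\sum_u w_J(x;u).$$
We regard $a_J(x)$ as a column vector in $\mathbb R^k$.

Except in Appendix C, all $N_v\ge k\,4^{\Delta+1}$, the parameter $\theta$ is generic, and $\tilde\theta$ is any parameter with the same observational distribution. Quantities computed from $\tilde\theta$ carry a tilde.

**Cubes.** A *cube* on $E\subseteq V$ lets each variable in $E$ take two chosen values and fixes all other variables. The *alternating product* of a positive function is its product over the even corners divided by its product over the odd corners.

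**Fact 1.** *If $E$ is nonempty and is contained in no scope of $J$, each coordinate of $\tilde a_J$ and of $\tilde w_J$ has alternating product $1$ on every cube on $E$. Equivalently, for $z\in E$, the alternating product over $E\setminus\{z\}$ does not depend on $x_z$.*

Indeed, each factor omits a variable of $E$ and therefore cancels. Note also that a cube never uses an entire row, since all $N_v\ge3$. The row sums thus impose no relation on the entries that occur on a cube.

**Lemma 1 (Fresh values).** *Let $z\in V$ and let $\Gamma$ be a set of at most $N_z-2$ real numbers. Let $\mathbb F$ be the field generated by $\Gamma$, by $\pi$, and by the tables $a_j$ with $z\notin F_j$. There is a value $s$ such that the entries at $x_z=s$ of the remaining tables are algebraically independent over $\mathbb F$, after one entry is omitted from each row of each table with $z\in I_j$.*

*Proof.* Let $\Theta_s$ be this set of entries, and let $\mathbb F_0$ be the field generated without $\Gamma$. The sets $\Theta_1,\dots,\Theta_{N_z-1}$ are jointly algebraically independent over $\mathbb F_0$. If each were dependent over $\mathbb F$, then together with $\Gamma$ they would have transcendence degree at most
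$$|\Gamma|+\sum_s(|\Theta_s|-1)<\sum_s|\Theta_s|$$
over $\mathbb F_0$, a contradiction. ∎

We call $s$ *fresh* for $\Gamma$. At a fresh value, a polynomial equation with coefficients in $\mathbb F$ becomes a polynomial identity.

In particular, if $z\in F(J)$, the $k$ coordinates of $a_J$ are linearly independent functions of $x_z$, whatever the values of the other variables. To see this, put the coefficients of a linear relation into $\Gamma$. Two consequences follow.

**Lemma 2 (Changes of coordinates).**

*(a) Suppose $\tilde a_J=g\,a_J$ for a $k\times k$ matrix $g(x)$ that does not depend on $x_z$ for some $z\in F(J)$. Then $g$ depends only on $x_{F(J)}$.*

*(b) Let $J$ be the disjoint union of $J_0,J_1,J_2$, with $\tilde Q[J]=Q[J]$. Suppose that neither of $F(J_1),F(J_2)$ contains the other, and that their intersection $Z$ contains $F(J_0)$. Put $W=\operatorname{diag}(w_{J_0})$. There are invertible matrices $g(x_Z),h(x_Z)$ such that*
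$$\tilde a_{J_1}=g\,a_{J_1},\qquad \tilde a_{J_2}=h\,a_{J_2},\qquad g^{\top}\tilde Wh=W.\tag{3}$$

*Proof.* For (a), linear independence determines $g$ from $a_J$ and $\tilde a_J$.

For (b), fix $x_Z$. View $Q[J]=a_{J_1}^\top Wa_{J_2}$ as a matrix indexed by the values on $F(J_1)\setminus Z$ and on $F(J_2)\setminus Z$. By linear independence it has rank $k$. Any two of its factorizations through $\mathbb R^k$ are related as in (3). ∎

## B Sufficiency of the criterion

We say that $\tilde\theta$ *matches* $\theta$ on $J$ if for each $x$ there is a permutation $\sigma_x$ with
$$\tilde w_J(x;u)=w_J(x;\sigma_xu)\quad\text{for all }u.$$
The permutation is unique, since the $k$ numbers $w_J(x;u)$ are distinct. We use three lemmas, which are proved in Appendix D.

**Lemma 3 (Removing a cell).** *Let the state spaces be ample. Suppose $J$ has a greatest cell $l$, and $\tilde a_J=g\,a_J$, where $g(x)$ does not depend on $x_z$ for some $z\in I_l$. Then $g$ does not depend on $x_{O_l}$, and $\tilde a_{J\setminus l}=g\,a_{J\setminus l}$.*

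**Lemma 4 (Three maximal cells).** *If $J$ has at least three maximal cells and $\tilde Q[J]=Q[J]$, then $\tilde\theta$ matches $\theta$ on $J$.*

**Lemma 5 (Aligning labels).** *If $\tilde\theta$ matches $\theta$ on $J$, then $\sigma_x$ depends only on the values of the root pivots of $J$.*

### B.1 The core

**Proposition 1.** *For ample state spaces, $\tilde\theta$ matches $\theta$ on the core, if the core is nonempty.*

*Proof.* Let $J^0$ consist of three pairwise incomparable cells of the highest wide layer and all cells below any of them. Build $J^0\subset J^1\subset\dots\subset J^n$, ending with the core, as follows. At each step add a minimal remaining cell of the core that is not above all the cells already present. Such a cell exists. Otherwise all remaining cells would lie above all present ones, which would disconnect the wide layer.

Every $J^i$ has at least two maximal cells. Let $J^q$ be the last one with at least three.

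*Going down.* The core is closed, so $\tilde Q[J^n]=Q[J^n]$. Suppose $i>q$ and $\tilde Q[J^i]=Q[J^i]$. The maximal cells of $J^i$ are the new cell $l$ and one other cell $r$. The set $J^{i-1}$ has a maximal cell $j\ne r$, and necessarily $j\prec l$. Choose $z\in F_j\setminus F_r$. By (2), $z\in I_l$.

Apply Lemma 2(b), with $J_0$ empty, $J_1$ consisting of $l$ and the cells below it, and $J_2$ the rest of $J^i$. The matrix $g$ depends only on $F_l\cap F_r$, so Lemma 3 gives $\tilde a_{J_1\setminus l}=g\,a_{J_1\setminus l}$. By (3), $\tilde Q[J^{i-1}]=Q[J^{i-1}]$. We eventually reach $J^q$, where Lemma 4 gives a match.

*Going up.* Suppose there is a match on $J=J^{i-1}$, where $i>q$, and let $l$ be the next cell. Choose $z\in F(J)\setminus F_l$ and fix all other variables. The equality $\tilde Q[J^i]=Q[J^i]$ reads
$$\sum_u w_J(x;\sigma_xu)\,\big[\tilde a_l(x;u)-a_l(x;\sigma_xu)\big]=0.\tag{4}$$
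Take a value of $x_z$ that is fresh for the $k$ numbers $\tilde a_l(x;u)$, and let $\tau$ be the permutation at that value. Then every bracket vanishes, so $\tilde a_l(x;u)=a_l(x;\tau u)$.

Substitute this into (4) at any other value of $x_z$. The result is a polynomial equation in $\theta$ with integer coefficients, and genericity forces $\sigma_x=\tau$. Hence the match extends to $J^i$. ∎

### B.2 A layer with two chains

**Proposition 2.** *Let the state spaces be ample. Let a layer above the core have two chains $L$ and $R$, and let $J_0$ be the union of the lower layers. Then (3) holds with $J_1=L$ and $J_2=R$. Neither $g$ nor $h$ depends on any vertex of the layer other than its pivots.*

*Proof.* Write the chains as $l_1\prec l_2\prec\cdots$ and $r_1\prec r_2\prec\cdots$. Their top cells are incomparable, since the layer is connected. The vertices of $J_0\cup L\cup R$ form a closed set, so Lemma 2(b) applies. By (3), $g$ and $h$ depend on the same variables outside $F(J_0)$. Also, $F(J_0)$ lies in every scope of the layer.

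Starting from the top cells, we move down through incomparable pairs $(l_i,r_j)$. We maintain that
$$\tilde a_{\{l_1,\dots,l_i\}}=g\,a_{\{l_1,\dots,l_i\}},\qquad \tilde a_{\{r_1,\dots,r_j\}}=h\,a_{\{r_1,\dots,r_j\}},$$
and that $g$ and $h$ depend only on $F_{l_i}\cap F_{r_j}$.

Suppose $i>1$ and $l_{i-1}\not\prec r_j$. Choose $z\in F_{l_{i-1}}\setminus F_{r_j}$, which lies in $I_{l_i}$. Lemma 3 shows that $g$ does not depend on $O_{l_i}$. Together with Lemma 2(a), it lets us move to the pair $(l_{i-1},r_j)$, which is again incomparable. There is a symmetric move for $R$.

If neither move is possible, all cells preceding $l_i$ or $r_j$ on their chains lie below all other cells of the layer. By connectivity there are no such cells, so we have reached $(l_1,r_1)$.

If $I_{l_1}\not\subseteq F_{r_1}$, Lemma 3 shows that $g$ does not depend on $O_{l_1}$. Otherwise the members of $l_1$ that lie in $F_{r_1}$ are pivots, and $g$ does not depend on the remaining members. The same argument applies to $r_1$. ∎

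### B.3 Proof of Theorem 1(a)

By (1), it suffices to prove $\tilde Q[S]=Q[S]$ for $S=A\cap C$. This is immediate if $S$ is closed, and in particular if it is empty. By hypothesis, every edge from $C\setminus S$ into $S$ is resolved.

**Case 1: $S$ lies in the core.** Let $H$ consist of the root pivots of the core and their parents. It is an initial segment, possibly empty, of the earliest cell. By Proposition 1 and Lemma 5, there is a match on the core whose permutation depends only on $x_H$.

Suppose $H\subseteq S$. Sum out the core vertices outside $H$ in reverse topological order and take successive ratios. This shows that $\tilde\pi\prod_{v\in H}\tilde f_v$ and each remaining $\tilde f_v$ equal their counterparts at the label $\sigma_xu$. Multiplying the factors that belong to $S$ and summing over $u$ gives the claim.

Otherwise, let $t$ be the first vertex of $H\setminus S$. By (R1), no vertex of $H\setminus S$ has a child in $S$. Thus $S$ contains no later member of that cell, and in particular omits the last root pivot. All vertices in the other cells are children of that pivot, so $S$ omits them as well. Hence $S$ consists of the members preceding $t$, and it is closed.

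**Case 2: $S$ meets a layer above the core.** Consider the highest such layer. Every vertex of a lower layer is a parent of all its vertices. By (R2), $S$ therefore contains all lower layers. For the same reason, $S$ meets each chain of this layer in an initial segment of its vertices. If the layer is a single cell, $S$ is closed. So assume that it has two chains.

Suppose a pivot is missing from $S$. It belongs to the earliest cell of the layer and is a parent of every vertex on the other chain. By (R2), $S$ meets the layer only in an initial segment of that earliest cell. Again $S$ is closed.

Finally, suppose that $S$ contains all pivots. Take the identities $\tilde a_L=g\,a_L$ and $\tilde a_R=h\,a_R$ of Proposition 2. Sum each over the vertices of its own chain that are outside $S$. The matrices do not depend on these vertices, so the identities persist for the products of the tables over $S\cap L$ and $S\cap R$. Now $g^\top\tilde Wh=W$ gives $\tilde Q[S]=Q[S]$. ∎

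### B.4 Proof of Corollary 1

The maximal scopes cover $V$, and each has at most $\Delta+1$ elements. So there are at least three of them. A root pivot would be adjacent to all other vertices, so none exists. Lemmas 4 and 5, which do not need ampleness, show that $\tilde\theta$ is a relabelling of $\theta$. ∎

## C Necessity of the criterion

Here we assume only that $N_v\ge2$. Let $t\to c$ be critical and unresolved. We construct a transformation of the parameter that preserves $Q[C]$, and hence $P$. It is rational over $\mathbb Q$ with a rational inverse, so it preserves genericity. To show that it changes the effect at every generic parameter, it suffices to find one test parameter at which it does.

All test parameters have a common form. Choose a directed path within $A$ from $c$ to some $y\in Y$. Each vertex after $c$ on this path depends only on whether its predecessor equals $1$, and its own probability of being $1$ differs in the two cases. Tables that are not specified are uniform. Then $P(x_y=1\mid do(x_T))$ is a nonconstant affine function of
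$$\psi(x_t)=\sum_u\pi(u)\,f_c(1\mid x_t,u).$$
At the test parameters, the transformations leave the tables after $c$ on the path unchanged. So we only need to change $\psi$.

### C.1 The vertex $c$ lies above the core

Split the layer of $c$ and all higher layers into two chains $L$ and $R$ that extend the chains of that layer, with $c$ on $L$. The chain $R$ may be empty. Let $J_0$ be the union of the lower layers, and put $w=w_{J_0}$.

Since the edge is unresolved, $t$ lies in $J_0$, lies on $L$, or is a pivot in a cell $j$ of $R$. In the last case, refactor $a_j$ with $t$ as its first member, and move the factor of $t$ from $a_R$ into $w$. The cell is refactored back afterwards. In every case
$$Q[C]=\sum_u w(x;u)\,a_L(x;u)\,a_R(x;u),$$
and each variable in $w$ is a parent of every vertex that remains on $L$ or $R$.

Let $\bar a_L$ and $\bar a_R$ be the averages over $u$ with weights proportional to $w$. For $\lambda\neq0$, define
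$$\tilde a_L=\bar a_L+\lambda(a_L-\bar a_L),\qquad \tilde a_R=\bar a_R+\lambda^{-1}(a_R-\bar a_R).\tag{5}$$
This preserves both means and the covariance, and therefore preserves $Q[C]$. Its inverse is the same transformation with $1/\lambda$.

We check that (5) defines a parameter. Let $v_1,v_2,\dots$ be the vertices of either chain. Let $b_i=f_{v_1}\cdots f_{v_i}$, with $b_0=1$, and transform each $b_i$ as in (5). Then $\tilde b_i$ involves only $u$, the vertex $v_i$ and its parents, and $\sum_{x_{v_i}}\tilde b_i=\tilde b_{i-1}$. So $\tilde f_{v_i}=\tilde b_i/\tilde b_{i-1}$ is a valid positive table when $\lambda$ is close to $1$.

For the test parameter, let $f_t$ depend only on $u$, and let $f_c$ depend only on $(x_t,u)$. Choose them so that $\psi(x_t)\ne P(x_c=1\mid x_t)$ for some $x_t$. The transformation can change only these two tables. The new $\psi$ is rational in $\lambda$. It equals the old one at $\lambda=1$ and tends to $P(x_c=1\mid x_t)$ as $\lambda\to0$.

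Thus, at every generic parameter, the transformed effect is a nonconstant rational function of $\lambda$. A suitable rational $\lambda$ near $1$ gives the required second parameter.

### C.2 The vertex $c$ lies in the core

There is a root pivot $v$ of the core such that $t=v$ or $t\to v$. This pivot is an input of every other cell, including the cells above the core. Let $\sigma_x$ exchange the labels $1$ and $2$ when $x_v=1$, and be the identity otherwise. For the cell $j$ of $v$ and all cells $i\ne j$, put
$$\tilde\pi(u)\,\tilde a_j(x;u)=\pi(\sigma_xu)\,a_j(x;\sigma_xu),\qquad \tilde a_i(x;u)=a_i(x;\sigma_xu).$$
Since $I_j=\emptyset$, the first equation defines a joint distribution of $(u,x_{O_j})$. The transformation is a rational involution that preserves $Q[C]$.

If $v\in A$, replace $c$ by $v$. If $v\notin A$ and $v\to c$, then $v\in T$, and we replace $t$ by $v$. In the remaining case $v\notin A$ and $c\to v$. Take $\pi(1)\ne\pi(2)$ in each case.

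**If $v=t$.** Let $f_c(1\mid x_t,u)=\phi(u)$, with $\phi(1)\ne\phi(2)$. For $x_t\neq1$, the value of $\psi$ changes from $\sum_u\pi(u)\phi(u)$ to $\sum_u\tilde\pi(u)\phi(u)$. These differ, because a nonzero mass has moved between the labels $1$ and $2$.

**If $v=c$, or if $v\notin A$ and $c\to v$.** Let no table depend on $u$. Let $\alpha(x_t)=f_c(1\mid x_t)$ be nonconstant, with mean $\bar\alpha$. If $v\ne c$, let $v$ depend on $c$ in the same way as a vertex on the path depends on its predecessor.

In the transformed model, $u$ is a noisy signal of whether $x_c=1$. Write $\beta_1\ne\beta_0$ for its distributions when this event does and does not occur. Then
$$\psi(x_t)-\tilde\psi(x_t)=(\alpha(x_t)-\bar\alpha)\sum_u\big(\beta_1(u)-\beta_0(u)\big)\big(\tilde P(x_c=1\mid x_t,u)-\alpha(x_t)\big).$$
By Bayes' rule, the two factors in each summand have the same sign. The sum is therefore positive, and $\psi$ changes for some $x_t$. This proves Theorem 1(b). ∎

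## D Proofs of Lemmas 3 to 5

**Proof of Lemma 3.** Fix a row index $r$ of $g$ and the variables outside $F_l$. Summing over the values $o$ of $x_{O_l}$ gives
$$\tilde a_{J\setminus l}(x;r)=\sum_u a_{J\setminus l}(x;u)\sum_o g_{ru}(o,x)\,a_l(o,x;u).\tag{6}$$
By (2), no scope of $J\setminus l$ contains $I_l$. Take any cube on $I_l\setminus\{z\}$. By Fact 1, the alternating product of (6) is a positive number $\kappa$ that does not depend on $x_z$.

Let $\Gamma$ consist of $\kappa$ and the values $g_{ru}$ that occur on this cube. It has at most $1+k\,2^\Delta\prod_{v\in O_l}N_v$ elements, so ampleness provides a fresh value of $x_z$. Write $p_e$ for the right side of (6) at the corner $e$. At the fresh value we obtain an identity of nonzero polynomials,
$$\prod_{e\text{ even}}p_e=\kappa\prod_{e\text{ odd}}p_e.\tag{7}$$
The rows of $a_l$ at a corner $e$ can occur only in $p_e$. Comparing degrees shows that $p_e$ does not involve their free entries. Hence $g_{ru}(o,x)$ is constant in $o$. Every point is a corner of some cube, and (6) now gives the second assertion. ∎

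**Proof of Lemma 4.** Let $l$ be the latest cell of $J$. Apply Lemma 2(b) with $J_0=\emptyset$, $J_1=J\setminus l$ and $J_2=\{l\}$. The matrix $g$ depends only on $x_{F_l}$.

It suffices to show that each row of $g$ has exactly one nonzero entry. Indeed, $g$ is then a scaled permutation matrix. By (3), $h$ has the same pattern and the summands of $Q[J]$ match. Fix a row $r$.

*Case 1: some $z\notin F_l$ lies in two maximal scopes $F_i,F_j$.* No scope contains $E=F_i\cup F_j$, and $|E|\le2\Delta+1$. Take any cube on $E\setminus\{z\}$, and apply Fact 1 to
$$\tilde a_{J_1}(x;r)=\sum_ug_{ru}(x)\,a_{J_1}(x;u).$$
The constant $\kappa$ and the relevant values of $g$ are at most $1+k\,4^\Delta$ numbers. At a value of $x_z$ that is fresh for them, we obtain an identity of the form (7), with
$$p_e=\sum_u\gamma_{e,u}\,m_{e,u}.$$
Here $m_{e,u}$ is the product of the entries at $e$ of the tables that involve $z$. The coefficient $\gamma_{e,u}\in\mathbb F$ vanishes exactly when $g_{ru}$ vanishes at $e$.

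For fixed $e$, the $m_{e,u}$ are nonconstant squarefree monomials in disjoint sets of indeterminates. Different corners have different monomials, because every variable of $E$ shares a scope with $z$.

If $p_e$ has at least two terms, it is irreducible. To see this, note that the factors of a multilinear polynomial use disjoint indeterminates. A proper factorization would therefore produce two terms that share an indeterminate.

By unique factorization, such a $p_e$ divides some $p_{e'}$ on the other side of (7). That polynomial is a monomial or is irreducible, so the two are proportional. This is impossible, since their monomials differ. Thus each $p_e$ has one term.

*Case 2: there is no such $z$.* Take distinct maximal cells $i,j\ne l$, and variables $z\in F_i\setminus F_l$ and $z'\in F_j\setminus F_l$. No scope contains both $z$ and $z'$, and $g$ depends on neither.

Write $a_{J_1}(x;u)=m_ud_u$, where $m_u$ collects the tables that involve $z$. Let $d_u$ and $d'_u$ correspond to two values of $x_{z'}$. By Fact 1, there is a constant $\kappa$ such that
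$$\sum_u g_{ru}\,(d_u-\kappa d_u')\,m_u=0\quad\text{for all }x_z.$$
The $m_u$ are linearly independent functions of $x_z$, and the ratios $d_u/d_u'$ are distinct by genericity. So only one $g_{ru}$ is nonzero. ∎

**Proof of Lemma 5.** We first show that $\sigma$ depends only on $x_{F_j}$, for every maximal cell $j$. Let $z\notin F_j$, and apply Fact 1 to a cube on $F_j\cup\{z\}$. It gives
$$\prod_{x\text{ even}}w_J(x;\sigma_xu)=\prod_{x\text{ odd}}w_J(x;\sigma_xu).$$
Compare the exponents of the entries of $a_j$. Two corners that differ only in $x_z$ must have the same label $\sigma_xu$, as claimed.

Next let $l$ be the latest cell. We show that $\sigma$ does not depend on $x_{O_l}$, unless $J=\{l\}$ and $I_l=\emptyset$. If there is another maximal cell, its scope misses $O_l$, and the first step applies. Otherwise $l$ is greatest and $I_l\ne\emptyset$. Summing the match over the values $o$ of $x_{O_l}$ gives
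$$\tilde w_{J\setminus l}(x;u)=\sum_{u'}w_{J\setminus l}(x;u')\sum_{o:\ \sigma_{(o,x)}u=u'}a_l(o,x;u').$$
Apply Fact 1 on $I_l$. By genericity, this yields a polynomial identity (7) with $\kappa=1$. As in Lemma 3, its factors cannot involve the free entries of $a_l$. So each inner sum runs over all values of $o$ or over none, which proves the assertion.

We may therefore sum out $O_l$ and obtain a match on $J\setminus l$ with the same $\sigma$. Repeat this step. If every cell is removed, then $\tilde\pi(u)=\pi(\sigma_xu)$ and $\sigma$ is constant.

Otherwise the process stops at one cell with no inputs. Each cell was maximal at some stage, so $\sigma$ depends only on the intersection of all scopes. That intersection consists of root pivots. ∎

## E Proof of Theorem 2

We begin with the rank test. A short proof is included for completeness.

**Lemma 6.** *Suppose all $N_v>k$. The observational distribution of a candidate determines the Markov equivalence class of its graph. It also determines the number $k'$ of hidden states, unless the graph is complete.*

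*Proof.* Let $\rho(a,b\mid Z)$ be the largest rank, over $x_Z$, of the matrix $P(x_a,x_b,x_Z)$. Minors are polynomials in the parameter. So the generic value of $\rho$ is at least its value at any other parameter, even one with zero entries.

Letting $a$ and $b$ copy the hidden variable shows that $\rho\ge k'$. If $Z$ d-separates $a$ and $b$ in the observed DAG, the matrix is a sum of $k'$ matrices of rank one, so $\rho=k'$. On the other hand, $\rho>k$ in each of the following situations. In the examples, the variables not mentioned are constant.

- The vertices $a,b$ are adjacent. Let both equal one uniform variable with $k+1$ values.
- They have a common neighbour $c\notin Z$ that is not a collider. Let all three equal such a variable.
- They have a common child $c\in Z$. Let $a,b$ be independent and uniform on $k+1$ values, and let $c$ indicate whether they are equal.

Hence $a$ and $b$ are nonadjacent exactly when $\rho(a,b\mid Z)\le k$ for some $Z$. For such a set $Z$, a common neighbour is a collider exactly when it lies outside $Z$. The skeleton and the unshielded colliders determine the Markov equivalence class (Verma and Pearl, 1990). If the graph is not complete, $k'$ is the least value of $\rho$. ∎

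Markov equivalent DAGs have the same positive distributions. Refactoring each component $P(x\mid u)$ therefore gives a bijection between the parameters of their models. It preserves $P$. It is rational in both directions, so it also preserves genericity. In either graph, the effect is the $\pi$-average of the effects in the components.

**Sufficiency.** Take a candidate with the true observational distribution. By Lemma 6, its graph is Markov equivalent to $\mathcal G$. Refactor it over $\mathcal G$. By the second condition, this does not change its effect.

If $\mathcal G$ is not complete, the numbers of hidden states agree, and Theorem 1(a) applies. If $\mathcal G$ is complete, there is one cell and no edge is resolved. The first condition then excludes critical edges, so the effect is $P(x_Y)$ for any number of hidden states.

**Necessity.** If the first condition fails, Theorem 1(b) supplies a candidate with a different effect.

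If the second fails, some equivalent $\mathcal G'\in\mathcal K$ disagrees with $\mathcal G$ at a positive distribution $p$. The change in the effect under refactoring over $\mathcal G'$ is a rational function of the parameter. It is nonzero when every component equals $p$, and so it is nonzero at every generic parameter.

**Known children.** Markov equivalent graphs have the same skeleton. If they agree on the children of $t$, they also agree on its parents. They then assign the same interventional distribution $p(x)/p(x_t\mid x_{\mathrm{pa}(t)})$ to every $p$, so the second condition holds. ∎
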